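\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\calF{\mathcal{F}}
\def\one{\mathbf{1}}
\def\FDR{\operatorname{FDR}}
\def\FDP{\operatorname{FDP}}
\def\hFDP{\widehat{\operatorname{FDP}}}

\title{e-GAI++: Rewarding Rejections in Online False Discovery Rate Control\\ under Conditional Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streams of hypothesis tests in monitoring and experimentation are rarely independent. The e-GAI framework \citep{zhang2025} and its refinement SCORE \citep{kuang2026} control the online false discovery rate (FDR) for any conditionally valid e-values. However, they charge every test to a budget that is never replenished, and SCORE lifts this restriction only under positive dependence. We show that conditional validity is enough. Our estimate of the false discovery proportion pays rewards for rejections, never exceeds the e-GAI estimate, and bounds the FDR at bounded stopping times up to a remainder $\exp(-kd)/k$, where $k$ and $d$ are chosen by the user. The earlier bounds are the limit $d\to\infty$, and the remainder is asymptotically exact. The resulting algorithms, e-LORD++ and e-SAFFRON++, absorb the remainder: at the same target level and with the same weights, they retain every rejection of e-LORD, e-SAFFRON and their SCORE versions. On i.i.d.\ streams those procedures have discovery rate zero. The new budget can approach the largest rate available to any deterministic procedure that is valid for adaptively chosen hypotheses. The bound also holds for conditionally super-uniform p-values.
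\end{abstract}

\section{Introduction}

Many testing problems have no natural end. A sensor network raises alarms for as long as it operates, and an experimentation platform designs each new comparison after seeing the previous results. An error guarantee for such a stream has to tolerate dependence on the past. It should also leave the analyst able to make discoveries after many thousands of tests.

Let $\mathbb{H}_1,\mathbb{H}_2,\ldots$ be null hypotheses that arrive one at a time, with $\theta_t=0$ when $\mathbb{H}_t$ is true and $\theta_t=1$ otherwise. At time $t$ we take an irrevocable decision $\delta_t\in\{0,1\}$, where $\delta_t=1$ is a rejection. Write $R_t=\sum_{j\le t}\delta_j$ and $r_t=R_{t-1}+1$. The false discovery proportion (FDP) and the false discovery rate \citep{bh1995} are
\[
\FDP(t)=\frac{\sum_{j\le t}(1-\theta_j)\delta_j}{R_t\vee1},\qquad \FDR(t)=\bbE[\FDP(t)],
\]
and the latter is to be kept below a target $\alpha\in(0,1)$.

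\paragraph{Related works.}
In $\alpha$-investing and its generalization GAI \citep{foster2008,aharoni2014,javanmard2018}, tests consume wealth and rejections earn it back. LORD++ and SAFFRON \citep{ramdas2017,ramdas2018} do so by dividing all past costs by the current count $R_t\vee1$. Their FDR guarantees require independence or positive dependence \citep{fisher2024}. SupLORD \citep{xu2022} earns wealth under conditional super-uniformity alone, using the uniform FDP bounds of \citet{katsevich2020}. In exchange, it adds an offset to the total cost and multiplies it by a constant larger than one.

With e-values, e-LOND \citep{xu2024} is valid under arbitrary dependence, also at stopping times \citep{fischer2024}. It has been improved through closure and donation \citep{xu2026}; see \citet{deheide2026} for a closure principle for the stopped FDR. For conditionally valid e-values, \citet{zhang2025} introduced e-GAI, which permits any predictable allocation of the budget but divides the cost of test $j$ by $r_j$ once and for all. They asked whether knowledge of the dependence would allow a denominator between $r_j$ and $R_t$. The closest later work is SCORE \citep{kuang2026}, which lowers the individual costs and keeps the denominator $r_j$. Its variant SCORE$^+$ uses $R_t\vee1$, but assumes conditional positive quadrant dependence (CPQD).

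This leaves open whether, with no assumption beyond conditional validity, the e-GAI budget can be made to earn wealth without giving up any of its discoveries.

\paragraph{Our contributions.}
We give a positive answer, in a framework that we call e-GAI++.
\begin{itemize}
\item We strengthen the main theorem of \citet{zhang2025} and the FDR bound of \citet{kuang2026}. Up to an explicit remainder, all but a share of order $1/r_j$ of the cost of test $j$ may be divided by $R_t\vee1$ (Theorem~\ref{thm:main}). The remainder is asymptotically exact, including its constant (Theorem~\ref{thm:sharp}).
\item We construct e-LORD++ and e-SAFFRON++. They control the FDR at stopping times, use $O(1)$ operations per test, and uniformly improve e-LORD, e-SAFFRON, SCORE-LORD and SCORE-SAFFRON at the same level $\alpha$.
\item We identify the largest long-run discovery rate of a valid deterministic procedure on i.i.d.\ e-values. The new budget approaches it, whereas the e-GAI and SCORE budgets give rate zero (Theorem~\ref{thm:rate}).
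\end{itemize}
Table~\ref{tab:main} places these algorithms among the existing ones.

\begin{table}[t]
\centering\small
\caption{Online testing algorithms and their treatment of past costs.}\label{tab:main}
\begin{tabular}{lll}
\toprule
Algorithm & Dependence conditions & Later rejections discount past costs\\
\midrule
LORD++, SAFFRON & Independence or positive dependence & Yes\\
SupLORD & \eqref{eq:p} & Yes, with an offset and a constant factor\\
e-LORD, e-SAFFRON & \eqref{eq:e} & No\\
SCORE & \eqref{eq:e} & No\\
SCORE$^+$ & \eqref{eq:e} and CPQD & Yes\\
\textbf{e-LORD++, e-SAFFRON++} & \eqref{eq:e} & Yes, except for $d$ and a vanishing share\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{p-values \& e-values}

Let $(\calF_t)$ be a filtration for which the decisions $\delta_t$ are adapted, and the testing levels $\alpha_t\ge0$ and labels $\theta_t$ are predictable. The setting of \citet{zhang2025} has non-random labels and $\calF_t=\sigma(\delta_1,\ldots,\delta_t)$. Predictable labels also cover hypotheses chosen in the light of earlier data. The algorithms themselves never see the labels.

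A p-value $p_t$ or an e-value $e_t\in[0,\infty)$ is conditionally valid if, on the event $\{\theta_t=0\}$,
\begin{align}
\bbP(p_t\le u\mid\calF_{t-1})&\le u\quad\text{for all }u\in[0,1],\label{eq:p}\\
\bbE[e_t\mid\calF_{t-1}]&\le1,\label{eq:e}
\end{align}
respectively. Unless stated otherwise, $\delta_t=\one\{\alpha_te_t\ge1\}$. For a stopping time $\tau\ge1$ we write $\FDR(\tau)=\bbE[\FDP(\tau)]$.

\subsection{Recap: e-GAI \& SCORE}

Following \citet{kuang2026}, we describe a budget through its costs. An adapted, integrable sequence $C_t\ge0$ is a \emph{valid cost} if
\begin{equation}\label{eq:cost}
\bbE[\delta_t\mid\calF_{t-1}]\le\bbE[C_t\mid\calF_{t-1}]\quad\text{on }\{\theta_t=0\}.
\end{equation}
Under \eqref{eq:e}, Markov's inequality gives \eqref{eq:cost} for $C_t=\alpha_t$ and for the \emph{oracle cost} $C_t=(1-\theta_t)\alpha_t$. The known guarantee is
\begin{equation}\label{eq:old}
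\FDR(t)\le\bbE\Big[\sum_{j\le t}\frac{C_j}{r_j}\Big].
\end{equation}
For the oracle cost this is Theorem 3.1 of \citet{zhang2025}. For costs reduced by the overshoot $(\alpha_te_t-1)_+$ it is the bound in Theorem 3.2 of \citet{kuang2026}.

The associated algorithms keep the wealth $W_t=\alpha-\sum_{j\le t}C_j/r_j$. Given predictable $\omega_t,\lambda_t\in[0,1)$, they set
\begin{equation}\label{eq:level}
s_t=\omega_tr_tW_{t-1},\qquad\alpha_t=(1-\lambda_t)s_t.
\end{equation}
The cost of e-SAFFRON is $s_t\one\{\lambda_te_t<1\}$, and SCORE-SAFFRON uses the smaller cost
\begin{equation}\label{eq:score}
\bar C_t=\big(s_t(1-\lambda_te_t)-(\alpha_te_t-1)_+\big)_+.
\end{equation}
The choice $\lambda_t\equiv0$ gives e-LORD and SCORE-LORD. In all four algorithms $W_t$ is non-increasing.

\section{e-GAI++: e-GAI with Rewards}

We first state the new FDR bound and its sharpness (Section~\ref{sec:bound}). We then derive an algorithm that uses only past decisions (Section~\ref{sec:lord}) and one that uses the e-values themselves (Section~\ref{sec:saffron}).

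\subsection{Online FDR Control with Rewards}\label{sec:bound}

Fix $k>0$ and $d\ge0$. We split the charge $C_t/r_t$ into a permanent share $\kappa_t$ and a refundable share $1-\kappa_t$. The refundable charges are kept in an account $Q_t$, and a rejection earns a reward $\rho_t$ equal to the excess of this account over $d$. Starting from $P_0=Q_0=0$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
\kappa_t&=\min\Big\{1,\frac{k(1+C_t)}{2r_t}\Big\},&\qquad \rho_t&=(Q_{t-1}-d)_+,\\
P_t&=P_{t-1}+\frac{\kappa_tC_t}{r_t},& Q_t&=Q_{t-1}+\frac{(1-\kappa_t)C_t-\rho_t\delta_t}{r_t}.
\end{aligned}
\end{equation}
Both accounts stay non-negative.

\begin{theorem}\label{thm:main}
Let $\{\delta_t\}$ be adapted decisions with a valid cost $\{C_t\}$, for instance the oracle cost under \eqref{eq:e}. Define
\begin{equation}\label{eq:new}
\hFDP_{k,d}(t)=P_t+Q_t=\sum_{j\le t}\frac{C_j-\rho_j\delta_j}{R_{j-1}+1}.
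\end{equation}
Then, for every bounded stopping time $\tau$,
\[
\FDR(\tau)\le\bbE\big[\hFDP_{k,d}(\tau)\big]+\frac{\exp(-kd)}{k}.
\]
\end{theorem}

Since $\rho_j\ge0$, the estimate \eqref{eq:new} never exceeds the sum in \eqref{eq:old}, and letting $d\to\infty$ recovers \eqref{eq:old}. For $k=1000$ and $d=0.005$ the remainder is already below $7\times10^{-6}$. All proofs are in Appendix~\ref{app}.

The effect on the denominator is easiest to see for $d=0$. Then $R_t(1-\delta_t/r_t)=R_{t-1}$ and $R_t\le r_t$ give
\begin{equation}\label{eq:RQ}
R_tQ_t\le R_{t-1}Q_{t-1}+(1-\kappa_t)C_t,
\end{equation}
so the oracle cost yields
\[
\FDR(t)\le\frac1k+\bbE\Bigg[\sum_{j\le t:\,\theta_j=0}\alpha_j\Big(\frac{\kappa_j}{R_{j-1}+1}+\frac{1-\kappa_j}{R_t\vee1}\Big)\Bigg].
\]
This is an intermediate denominator of the kind that \citet{zhang2025} asked for, and it needs no knowledge of the dependence. Suppose that a fixed amount is spent between consecutive rejections. The sum in \eqref{eq:old} then grows like $\log R_t$, whereas \eqref{eq:new} stays bounded because $\kappa_j/r_j=O(r_j^{-2})$.

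A refund is risky because true discoveries may arrive just after the nulls have produced fewer rejections than were paid for. They then lower the estimate by more than they lower the FDP. This happens only while $Z_t=d+\FDP(t)-Q_t$ is negative. In the least favorable case, the permanent share gives $Z_t$ an upward drift equal to $k/2$ times its variance. A Brownian motion with this drift, started at $d$, descends below zero to an expected depth of $\exp(-kd)/k$. Our proof is a discrete version of this classical calculation \citep{harrison1985}, combined with weighting increments by $1/r_t$ in the manner of \citet{chow1960}. The next result shows that it loses nothing to first order.

\begin{theorem}\label{thm:sharp}
Fix $x\ge0$, let $d=x/k$, and use the oracle cost. Let $\Delta_k$ be the supremum of $\FDR(t)-\bbE[\hFDP_{k,d}(t)]$ over fixed times $t$, non-random labels, independent valid e-values, and levels that depend only on past decisions. Then
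\[
\lim_{k\to\infty}\frac{\Delta_k}{\exp(-kd)/k}=1.
\]
\end{theorem}

\subsection{e-LORD++}\label{sec:lord}

A direct use of Theorem~\ref{thm:main} would deduct the remainder from the initial wealth, and could then miss an early discovery of e-LORD. We pay for it from a different source. If the first test is a false rejection, the FDP equals one and cannot grow, so the remaining wealth needs no cover on that event. As in \v{S}id\'ak's correction, this frees an amount of at least $\alpha_1(\alpha-\alpha_1)$. A small amount suffices, because
\[
d_k(\varepsilon)=\frac1k\Big(\log\frac1{k\varepsilon}\Big)_+
\]
makes the remainder at most $\varepsilon$. The procedure is given in Algorithm~\ref{alg:lord}.

\begin{algorithm}[ht]
\caption{e-LORD++}\label{alg:lord}
\begin{algorithmic}[1]
\STATE \textbf{Input:} level $\alpha$, $k\ge2$, predictable weights $\omega_t\in[0,1)$ with a constant $\omega_1>0$.
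\STATE Set $W_0=\alpha$, $Q_0=0$ and $d=d_k\big(\alpha^2\omega_1(1-\omega_1)\big)$.
\FOR{$t=1,2,\ldots$}
\STATE Set $\alpha_t=\omega_tr_tW_{t-1}$ and $\delta_t=\one\{\alpha_te_t\ge1\}$.
\STATE Compute $\rho_t,Q_t$ from \eqref{eq:rec} with $C_t=\alpha_t$, and set $W_t=W_{t-1}-(\alpha_t-\rho_t\delta_t)/r_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:lord}
Under \eqref{eq:e}, e-LORD++ has $\FDR(\tau)\le\alpha$ for every finite stopping time $\tau$. On every sequence of e-values, its levels are at least those of e-LORD with the same $\alpha$ and $\{\omega_t\}$.
\end{proposition}

\begin{remark}
The comparison covers e-LOND, which is e-LORD with fixed weights. It also covers the risk aversion weights of \citet{zhang2025}: compute them from a parallel run of e-LORD, and include the decisions of that run in $\calF_t$. Rewards begin only after about $k/2$ rejections, and $d$ is small compared with $\alpha$ only if $k$ is well above $1/\alpha$. The gain therefore concerns streams with many discoveries.
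\end{remark}

\subsection{e-SAFFRON++}\label{sec:saffron}

Now let $e_t$ be $\calF_t$-measurable, as SCORE requires. For any bounded predictable $s_t\ge0$, the cost
\begin{equation}\label{eq:hinge}
C_t=\big(\delta_t-s_t(e_t-1)\big)_+
\end{equation}
is valid, since $\delta_t-C_t\le s_t(e_t-1)$. Like the donations of \citet{xu2026}, it gives credit for evidence that does not lead to a rejection. For the levels \eqref{eq:level}, the inequality $\delta_t\le\alpha_te_t-(\alpha_te_t-1)_+$ shows that $C_t\le\bar C_t$. This is strict whenever $s_t>0$, $\delta_t=0$ and $0<e_t<1$. Algorithm~\ref{alg:saffron} follows SCORE-SAFFRON until the first strict inequality, and uses that saving to pay the remainder.

\begin{algorithm}[ht]
\caption{e-SAFFRON++}\label{alg:saffron}
\begin{algorithmic}[1]
\STATE \textbf{Input:} level $\alpha$, $k>0$, predictable $\omega_t,\lambda_t\in[0,1)$. Set $W_0=\alpha$ and $d=\infty$.
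\FOR{$t=1,2,\ldots$}
\STATE Compute $s_t,\alpha_t$ from \eqref{eq:level}, set $\delta_t=\one\{\alpha_te_t\ge1\}$, and compute $\bar C_t,C_t$ from \eqref{eq:score} and \eqref{eq:hinge}.
\IF{$d=\infty$}
\STATE Set $W_t=W_{t-1}-\bar C_t/r_t$ and $Q_t=0$. If $C_t<\bar C_t$, set $d=d_k\big((\bar C_t-C_t)/r_t\big)$.
\ELSE
\STATE Compute $\rho_t,Q_t$ from \eqref{eq:rec}, and set $W_t=W_{t-1}-(C_t-\rho_t\delta_t)/r_t$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:saffron}
For adapted e-values satisfying \eqref{eq:e}, e-SAFFRON++ has $\FDR(\tau)\le\alpha$ for every finite stopping time $\tau$. On every sequence of e-values, its levels are at least those of SCORE-SAFFRON and e-SAFFRON with the same $\alpha$, $\{\omega_t\}$ and $\{\lambda_t\}$. With $\lambda_t\equiv0$, they are at least those of SCORE-LORD and e-LORD.
\end{proposition}

\section{Further Discussions on e-GAI++}

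We next quantify the gain from rewards on long streams, and then turn to p-values.

\subsection{Long-Term Performance}

\paragraph{$\alpha$-death.}
With a constant weight $\omega$, the levels of e-LORD are at most $\alpha\omega t(1-\omega)^{t-1}$. They vanish even if every hypothesis is rejected. With the same weight, a regular supply of strong signals sustains e-LORD++ indefinitely.

\begin{proposition}\label{prop:death}
Fix $\alpha$, an integer $m\ge1$ and $\eta>0$. For all sufficiently small $\omega>0$, e-LORD++ with $\omega_t\equiv\omega$ and $k=\omega^{-1/2}$ has the following property. If every $m$ consecutive e-values include one of size at least $2/(\alpha\omega)$, then all e-values of that size are rejected, and $\liminf_t\alpha_t\ge(1-\eta)\alpha/m$.
\end{proposition}

The value $\alpha/m$ is the average level that the LORD++ budget allows when one test in $m$ is a rejection.

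\paragraph{The optimal discovery rate.}
Let $e,e_1,e_2,\ldots$ be i.i.d.\ with law $\mu$, for example the marginal law of a two-group model. Assume that $\mu$ has unbounded support and that $D=\bbE(1-e)_+>0$. A \emph{test} consists of a Borel rejection region $\Gamma$ and a number $s\ge0$. Its yield is $\mu(\Gamma)$, and its mean cost under \eqref{eq:hinge} is $\bbE(\one_\Gamma(e)-s(e-1))_+$. A \emph{schedule} is a finite list of tests, with average yield $\bar y$ and average mean cost $\bar c$. We call it \emph{feasible} if $\bar c<\alpha\bar y$, and set
\[
y^*=\sup\{\bar y:\text{the schedule is feasible}\}.
\]
For example, the single test $([1/a,\infty),a)$ has mean cost at most $a$. It is feasible when $a<\alpha\bbP(e\ge1/a)$, which is the strict population form of the offline e-BH criterion \citep{wang2022}. A procedure is \emph{deterministic} if each $\delta_t$ is a Borel function of $e_1,\ldots,e_t$.

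\begin{theorem}\label{thm:rate}
Suppose that a feasible schedule exists.
\begin{itemize}
\item[(a)] Let a procedure have costs $C_t\ge(\delta_t-s_t(e_t-1))_+$, with $s_t\ge0$ a function of $e_1,\ldots,e_{t-1}$, and let $\bbE\sum_tC_t/r_t<\infty$. Then $R_t/t\to0$ almost surely. If $\bbE e<\infty$, it almost surely makes only finitely many rejections.
\item[(b)] For every $y<y^*$ there are $k$ and a deterministic procedure, with costs that are valid under \eqref{eq:e}, such that $\hFDP_{k,0}(t)+1/k\le\alpha$ for all $t$ on every input, and $\lim_tR_t/t>y$ with positive probability. If $\sup_xx\bbP(e\ge x)=\infty$, this probability can be made arbitrarily close to one.
\item[(c)] Let a deterministic procedure satisfy $\FDR(\tau)\le\alpha$ for all bounded stopping times and all streams with predictable labels that obey \eqref{eq:e}. Then $\limsup_tR_t/t\le y^*$ almost surely. If $\bbE e<\infty$, then with positive probability it never rejects.
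\end{itemize}
\end{theorem}

Part (a) applies to e-LOND, e-LORD, e-SAFFRON and their SCORE versions, whatever their weights. The procedure in (b) is tuned to $\mu$, but by Theorem~\ref{thm:main} it is valid on every stream. Part (c) shows that no further relaxation of the budget can raise the rate of a deterministic procedure in this model. It also shows that (b) cannot hold almost surely when $\bbE e<\infty$.

\subsection{Extension to p-values}

Theorem~\ref{thm:main} uses the data only through \eqref{eq:cost}. Under \eqref{eq:p}, a null p-value satisfies $\bbP(p_t\le\alpha_t\mid\calF_{t-1})\le\alpha_t$ and $\bbP(p_t>\lambda_t\mid\calF_{t-1})\ge1-\lambda_t$. This gives the following strengthening of Theorem 4.3 of \citet{zhang2025}.

\begin{corollary}
Assume \eqref{eq:p} and let $\delta_t=\one\{p_t\le\alpha_t\}$. Theorem~\ref{thm:main} holds for each of the costs $(1-\theta_t)\alpha_t$, $\alpha_t$ and $\alpha_t\one\{p_t>\lambda_t\}/(1-\lambda_t)$ that is adapted and integrable. With this decision rule, Algorithm~\ref{alg:lord} controls the FDR at finite stopping times and retains every rejection of pL-RAI, the p-value version of e-LORD, run with the same weights.
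\end{corollary}

\section{Summary}

Conditional validity allows later rejections to discount almost all of the cost of a late test. The price is an explicit and asymptotically exact remainder, which can be paid from slack in the existing algorithms. This gives uniform improvements of the LORD and SAFFRON procedures in e-GAI and SCORE, and a budget that supports the optimal long-run discovery rate.

Two limitations remain. First, we control the FDR at stopping times but not the expected supremum of the FDP. SupLORD and the procedures of \citet{xu2026} do control that quantity, and we claim no pathwise comparison with them. Second, our evidence on power is theoretical. The choice of $k$ for streams of moderate length calls for numerical study, and we have not given a single algorithm that approaches $y^*$ without knowing $\mu$.

\appendix
\section{Proofs}\label{app}

Write $F_t=\FDP(t)$, $I_t=1-\theta_t$ and $\xi_t=I_t\delta_t-C_t$. A valid cost is non-negative, so $\bbE[\xi_t\mid\calF_{t-1}]\le0$ for both values of $\theta_t$. Hence
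\begin{equation}\label{eq:super}
\textstyle\sum_{j\le t}h_j\xi_j\ \text{ is a supermartingale for every predictable }h_j\in[0,1].
\end{equation}
The number of false rejections before time $t$ is $(r_t-1)F_{t-1}$, also when $r_t=1$. With $Z_t=d+F_t-Q_t$, we therefore have
\begin{equation}\label{eq:dyn}
F_t-F_{t-1}=\frac{\delta_t(I_t-F_{t-1})}{r_t},\qquad
Z_t-Z_{t-1}=\frac{\delta_t(\rho_t-F_{t-1})}{r_t}+\frac{I_t\delta_t-(1-\kappa_t)C_t}{r_t}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $g(z)=z_++\exp(-kz_+)/k$. This function is convex, non-decreasing and $1$-Lipschitz. For all real $z$ it satisfies $z\le g(z)\le z+\exp(-kz)/k$, with equality on the right when $z\ge0$.

\begin{lemma}\label{lem:step}
Let $z\ge0$, $r\ge1$, $C\ge0$ and $\delta\in\{0,1\}$. Put $\kappa=\min\{1,k(1+C)/(2r)\}$ and $h=g(z+1/r)-g(z)\in[0,1/r]$. Then
\[
g\Big(z+\frac{\delta-(1-\kappa)C}{r}\Big)-\frac{\kappa C}{r}\le g(z)+h(\delta-C).
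\]
\end{lemma}

\begin{proof}
Put $u=(1-\kappa)C/r\ge0$. Convexity gives $g(z-u+1/r)\le g(z-u)+h$, so it suffices to treat $\delta=0$. If $\kappa=1$, the claim is $-C/r\le-hC$, which holds. Otherwise $\kappa=(1+C)v/2$ with $v=k/r$. We have
\[
g(z-u)-g(z)\le-u+\frac{\exp(-kz)}{k}\{\exp(ku)-1\},\qquad h=\frac1r-\frac{\exp(-kz)}{k}\{1-\exp(-v)\}.
\]
Since $u+\kappa C/r=C/r$, it remains to show that $\exp(ku)-1\le w$, where $w=C\{1-\exp(-v)\}$. From $C(v-v^2/2)\le w\le Cv$ and $w\ge0$,
\[
\log(1+w)\ge w-\frac{w^2}{2}\ge Cv\Big(1-\frac{(1+C)v}{2}\Big)=(1-\kappa)Cv=ku.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Because $F_{t-1}\ge0$,
\[
\rho_t-F_{t-1}\le(Q_{t-1}-d-F_{t-1})_+=(-Z_{t-1})_+.
\]
So \eqref{eq:dyn} gives $Z_t\le z+\{I_t\delta_t-(1-\kappa_t)C_t\}/r_t$ with $z=(Z_{t-1})_+$. Define $M_t=g(Z_t)-d-P_t$. As $g$ is non-decreasing and $g(z)=g(Z_{t-1})$, Lemma~\ref{lem:step} with $\delta=I_t\delta_t$ yields
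\begin{equation}\label{eq:M}
M_t-M_{t-1}\le h_t\xi_t,\qquad h_t=g(z+1/r_t)-g(z).
\end{equation}
This holds on every path, and $h_t\in[0,1]$ is predictable even when $\kappa_t$ is not. Finally, $M_0=\exp(-kd)/k$, and $g(Z_t)\ge Z_t$ gives $M_t\ge F_t-P_t-Q_t$. Optional stopping in \eqref{eq:super} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
By Theorem~\ref{thm:main}, it is enough to prove $\liminf_k k\Delta_k\ge\exp(-x)$. Fix $b>0$, an integer $m\ge1$ and $L>x\vee b$. Let
\[
a=1/k,\qquad n_i=\lceil k^{1+i/(m+2)}\rceil\quad(1\le i\le m+1),\qquad N_i=\lceil Ln_i^2/k\rceil.
\]
As $k\to\infty$, each of $k/n_i$, $n_i/n_{i+1}$ and $aN_i/n_i$ tends to zero.

\emph{Construction.} The stream consists of $n_1$ non-nulls, $N_1$ nulls, $n_2$ non-nulls, and so on, ending with $N_m$ nulls and $n_{m+1}$ non-nulls. Non-null e-values equal $k$. Null e-values are independent, and equal $k$ with probability $a$ and $0$ otherwise. Each hypothesis is either tested at level $a$ or given level zero.

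In the $i$th non-null block we test until $R_t=n_i$. In the $i$th null block, called round $i$, we test until $kZ_t$ leaves $(-b,L)$, or $R_t=2n_i$, or the block ends. The round \emph{succeeds} if it ends with $kZ_t\le-b$. After an unsuccessful round all levels are zero. As the labels are fixed, the levels are functions of past decisions. Take $k$ so large that $2n_i\le n_{i+1}$ and that $\kappa_t<1$ in all rounds.

\emph{Gain from a success.} By \eqref{eq:dyn}, the gap $G_t=F_t-\hFDP_{k,d}(t)=Z_t-d-P_t$ has increments
\[
\xi_t/r_t+\zeta_t,\qquad\text{where }\zeta_t=\delta_t(\rho_t-F_{t-1})/r_t.
\]
In this construction the first term has mean zero. If $Q_{t-1}\ge d$, then $\rho_t-F_{t-1}=-Z_{t-1}$. Otherwise $\rho_t=0$ and $0\le F_{t-1}\le Z_{t-1}$. In both cases $|\zeta_t|\le\delta_t|Z_{t-1}|/r_t$. Thus, given any past,
\begin{equation}\label{eq:zeta}
\bbE\sum_{t\text{ in round }i}k|\zeta_t|\le LaN_i/n_i\to0.
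\end{equation}
During the first block, $G_t=0$ and $kZ_t=x$. A step within round $i$ changes $kZ_t$ by at most $(k+L)/n_i$, so a successful round ends with $kZ_t=-b-o(1)$. While $Z_{t-1}<0$ we have $Q_{t-1}>d$. Each rejection in the following non-null block therefore multiplies $Z$ by $R_{t-1}/R_t$ and leaves $P$ unchanged. The whole block multiplies $Z$ by a factor of at most $2n_i/n_{i+1}$. It thus raises $kG_t$ by $b+o(1)$ and ends with $kZ_t=o(1)$. These $o(1)$ terms have deterministic bounds.

\emph{Probability of a success.} If round $i$ takes place, it starts with $R_t=n_i$ and $kZ_t=x_i+o(1)$, where $x_1=x$ and $x_i=0$ for $i>1$. During the round, $kZ_t$ has increments
\[
\frac{k(\delta_t-a)}{r_t}+\frac{k(1+a)}{2r_t^2}+k\zeta_t.
\]
Let $J_i$ be the number of non-zero e-values in the block. Then $n_i\le r_t\le n_i+1+J_i$, and $J_i/n_i\to0$ in probability. Replacing $r_t$ by $n_i$ in the first term changes its partial sums by a martingale whose variance is at most
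\[
(L+o(1))\,\bbE\big[\min\{1,(1+J_i)/n_i\}^2\big]\to0.
\]
Replacing the second term by $k/(2n_i^2)$ changes its partial sums by $o_{\bbP}(1)$ uniformly, and \eqref{eq:zeta} handles the third term. By Doob's inequality, until the round ends $kZ$ is therefore uniformly within $o_{\bbP}(1)$ of
\[
x_i+\frac{k}{n_i}\sum_{l\le j}(\beta_l-a)+\frac{jk}{2n_i^2},\qquad 0\le j\le N_i,
\]
where $\beta_l$ indicates that the $l$th e-value of the block is non-zero. These bounds are uniform over the past.

On the time scale $u=jk/n_i^2$, this walk has variance $(1-a)u$, and its steps tend to zero uniformly. By Donsker's theorem for triangular arrays it converges to $x_i+B_u+u/2$ on $[0,L]$, where $B$ is a standard Brownian motion. Let $p_L(x_i)$ be the probability that this limit goes strictly below $-b$ before time $L$ without first reaching $L$. That set of paths is open, and $\bbP(J_i\ge n_i)\to0$. Hence the conditional probability of success is at least $p_L(x_i)-o(1)$.

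\emph{Conclusion.} Taking the expectation of $G_t$ at the end of the stream gives
\[
\liminf_kk\Delta_k\ge b\sum_{i=1}^mp_L(x)p_L(0)^{i-1}.
\]
For $c>0$, the process $B_u+u/2$ ever goes below $-c$ with probability $\exp(-c)$. So the right side tends to $b\sum_{i\le m}\exp(-x-ib)$ as $L\to\infty$. Now let $m\to\infty$ and then $b\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lord}}

\begin{proof}
We have $W_t\ge(1-\omega_t)W_{t-1}$, and the wealth of e-LORD satisfies this with equality. By induction, the wealth, the rejection count and the level of e-LORD++ are all at least those of e-LORD. In particular $W_t=\alpha-P_t-Q_t\in(0,\alpha]$, so each cost is bounded.

By bounded convergence we may assume that $\tau$ is bounded. Since $k\ge2$, we have $\kappa_1=1$, $P_1=\alpha_1$ and $Q_1=0$. On $\{F_1=0\}$, the choice of $d$ gives $M_1\le\alpha_1(\alpha-\alpha_1)-\alpha_1$. Also $F_t\le M_t+\alpha$ for all $t$. So \eqref{eq:super} and \eqref{eq:M}, applied from time $1$, give
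\[
\bbE[F_\tau\mid\calF_1]\le c:=(1+\alpha_1)(\alpha-\alpha_1)\le1\quad\text{on }\{F_1=0\}.
\]
The complementary event has probability at most $\alpha_1$, and on it we use $F_\tau\le1$. Therefore
\[
\FDR(\tau)\le\alpha_1+(1-\alpha_1)c=\alpha_1+(1-\alpha_1^2)(\alpha-\alpha_1)\le\alpha.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:saffron}}

\begin{proof}
Write $\bar C_t=s_t\chi_t(s_t)$, where
\[
\chi_t(s)=\big(1-\lambda_te_t-\{(1-\lambda_t)e_t-1/s\}_+\big)_+\in[0,1]
\]
is non-increasing in $s$, with $1/0=\infty$. Since $C_t\le\bar C_t$ and rewards are non-negative,
\[
W_t\ge W_{t-1}\{1-\omega_t\chi_t(s_t)\}.
\]
SCORE-SAFFRON satisfies this with equality at its own value of $s_t$. So does e-SAFFRON, with $\chi_t$ replaced by its upper bound $\one\{\lambda_te_t<1\}$. If our $W_{t-1}$ and $R_{t-1}$ are at least those of either algorithm, then so are $s_t$, $\alpha_t$, $R_t$ and $W_t$. This proves the comparison and shows that $W_t>0$.

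Let $T\le\infty$ be the first time with $C_t<\bar C_t$, and let $\varepsilon=(\bar C_T-C_T)/r_T$ when $T<\infty$. Define $P_t$ by \eqref{eq:rec}, except that $\kappa_t=1$ for $t\le T$. Then
\[
W_t=\alpha-P_t-Q_t-\varepsilon\one\{t\ge T\}\le\alpha,
\]
so each $s_t$ is bounded and the cost is valid. Put $M'_t=F_t-P_t$ for $t<T$, and $M'_t=g(Z_t)-d-P_t-\varepsilon$ for $t\ge T$. In both cases $M'_t\ge F_t-\alpha+W_t\ge F_t-\alpha$.

For $t\le T$, the increment of $F_t-P_t$ is at most $\xi_t/r_t$ by \eqref{eq:dyn}. Since $Q_T=0$ and $g(d+F_T)\le d+F_T+\varepsilon$, we have $M'_T\le F_T-P_T$. For $t>T$, the value of $d$ is known at time $t-1$, so \eqref{eq:M} applies with a predictable $h_t$. Altogether $F_t-\alpha\le\sum_{j\le t}h_j\xi_j$, where $h_j=1/r_j$ for $j\le T$. Optional stopping and bounded convergence finish the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:death}}

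\begin{proof}
Put $U_t=r_{t+1}W_t$ and $q_t=\alpha-d-P_t$. Then $\alpha_{t+1}=\omega U_t$, $\rho_t=(q_{t-1}-W_{t-1})_+$, and
\[
U_t=(1-\omega)U_{t-1}+\delta_t\big\{(1-\omega)W_{t-1}+(1+1/r_t)\rho_t\big\}.
\]
As $W_{t-1}+\rho_t=W_{t-1}\vee q_{t-1}\le\alpha$, the term in braces lies between $(1-\omega)q_{t-1}$ and $2\alpha$. The upper bound gives $\alpha_t\le2\alpha$, and hence $\kappa_t\le2k/r_t$. Also $\alpha_t/r_t\le\omega$.

Suppose that all e-values of size at least $2/(\alpha\omega)$ up to time $t\ge0$ have been rejected. Then $r_j\ge j/m$ for $j\le t$, so
\[
P_t\le\sum_{j\ge1}\frac{2km}{j}\min\Big\{\omega,\frac{2m}{j}\Big\}=O\big(\omega^{1/2}\log(1/\omega)\big).
\]
The same bound holds for $d$. Thus $q_j\ge q$ for all $j\le t$, where $q=\alpha-o(1)$ as $\omega\to0$ and $q$ depends only on $\alpha,m,\omega$. Unrolling the recursion gives, for small $\omega$,
\[
U_t\ge(1-\omega)^t\alpha+q\sum_{j\le t}\delta_j(1-\omega)^{t-j+1}\ge q(1-\omega)^m\ge\alpha/2.
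\]
So $\alpha_{t+1}\ge\alpha\omega/2$, which continues the induction. The same display then yields
\[
\liminf_t\alpha_t\ge\omega q\sum_{i\ge1}(1-\omega)^{im}=(1-o(1))\alpha/m.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}[Proof of (a)]
From $C_t\ge s_t(1-e_t)_+$ we get $D\,\bbE\sum_ts_t/r_t\le\bbE\sum_tC_t/r_t<\infty$. Moreover $\delta_t\le C_t+s_te_t$ and $r_t\le t$. For each $x$, it follows that $\sum_t\delta_t\one\{e_t\le x\}/t<\infty$ almost surely. Kronecker's lemma and the strong law give $\limsup R_t/t\le\bbP(e>x)$, and we let $x\to\infty$. If $\bbE e<\infty$, the same inequalities give $\bbE\sum_t\delta_t/r_t<\infty$. This sum is the harmonic sum up to the total number of rejections, which must therefore be finite.
\end{proof}

\begin{proof}[Proof of (b)]
Take a feasible schedule with $\bar y>y$. Put $\gamma=(\alpha-\bar c/\bar y)/3$, $k=1/\gamma$ and $d=0$. The costs \eqref{eq:hinge} of its tests are at most $K=1+\max s$, the maximum being over the schedule.

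In stage 1, test at level $a$ with cost $a$ until the $n$th rejection. In stage 2, cycle through the schedule. Let $K_t=a$ in stage 1 and $K_t=K$ in stage 2. As a safeguard, stop testing permanently once $\hFDP_{k,0}(t-1)+K_t/r_t>\alpha-\gamma$. This ensures $\hFDP_{k,0}(t)+1/k\le\alpha$ on every input.

Consider the run without the safeguard. Stage 1 ends almost surely, because $\mu$ has unbounded support. Let $Y$ be the sum of $a/r_t$ over stage 1. Let $S_l$ and $R'_l$ be the total cost and the number of rejections in the first $l$ steps of stage 2. These are independent of $Y$, and their law does not depend on $n$ or $a$. By \eqref{eq:rec} and \eqref{eq:RQ}, the quantity checked by the safeguard never exceeds $Y+X_n$, where
\[
X_n=\sup_{l\ge0}\frac{S_l}{n+R'_l}+\frac{kK(1+K)}{2}\sum_{l\ge0}\frac1{(n+R'_l)^2}+\frac Kn.
\]
The strong law gives $S_l/l\to\bar c$ and $R'_l/l\to\bar y>0$. Hence $\limsup_nX_n\le\bar c/\bar y$ almost surely. Given $\eta\in(0,1)$, fix $n$ such that $X_n\le\bar c/\bar y+\gamma$ with probability at least $1-\eta$. If in addition $Y\le\gamma$, the safeguard is never triggered and $R_t/t\to\bar y$.

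Let $H_n=\sum_{i\le n}1/i$. For $a=\gamma/H_n$ we have $\bbP(Y\le\gamma)\ge\bbP(e\ge1/a)^n>0$. Also $\bbE Y=aH_n/\bbP(e\ge1/a)$ for every $a$. If $\sup_xx\bbP(e\ge x)=\infty$, we can make this at most $\eta\gamma$, and then $\bbP(Y\le\gamma)\ge1-\eta$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\Gamma_t$ be the set of values of $e_t$ that the procedure would reject, given $e_1,\ldots,e_{t-1}$.

\emph{Least favorable labels.} For a Borel set $\Gamma$, let
\[
b=\inf\big\{x>1:\bbE[\one_\Gamma(e)(e-1)\one\{1<e\le x\}]>D\big\}\in(1,\infty],\qquad s=\frac1{b-1}.
\]
Set $\pi(x)=1$ for $x\le1$, and $\pi(x)=\one_\Gamma(x)(\one\{x<b\}+u\one\{x=b\})$ for $x>1$. If $b<\infty$, take the least $u\in[0,1]$ with $\bbE[\pi(e)(e-1)]=0$. If $b=\infty$, this expectation is non-positive and $s=0$. The function $\one_\Gamma(x)-s(x-1)$ is non-negative where $\pi>0$ and non-positive where $\pi<1$. Consequently
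\begin{equation}\label{eq:dual}
\bbE\big(\one_\Gamma(e)-s(e-1)\big)_+=\bbE\big[\pi(e)\{\one_\Gamma(e)-s(e-1)\}\big]=\bbE[\pi(e)\one_\Gamma(e)].
\end{equation}
Applied to $\Gamma_t$, this gives $\pi_t$ and $s_t$ that are measurable in the past e-values. Draw $e_t\sim\mu$ independently of the past, and label it null with probability $\pi_t(e_t)$. Then \eqref{eq:e} holds for $\calF_{t-1}=\sigma(e_1,\ldots,e_{t-1},\theta_1,\ldots,\theta_t)$. By \eqref{eq:dual}, given the earlier e-values and labels, the probability of a false rejection equals the mean cost of $(\Gamma_t,s_t)$.

\emph{The bound on the rate.} Suppose that $A=\{\limsup R_t/t>y^*+\eta\}$ has positive probability for some $\eta>0$. Fix a feasible schedule, with slack $\sigma=\alpha\bar y-\bar c>0$, and a rational $p\in(0,1)$ with $(1-p)(y^*+\eta)>y^*$. Take any schedule with $\bar y\ge y^*+\eta$, and mix it with the fixed one in proportions $1-p$ and $p$. The mixture has yield above $y^*$, so it is not feasible. Thus every schedule satisfies
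\begin{equation}\label{eq:gap}
\bar y\ge y^*+\eta\quad\Longrightarrow\quad\bar c\ge\alpha\bar y+p\sigma.
\end{equation}

Fix $\varepsilon>0$. By L\'evy's zero--one law, there is a finite history $x_1,\ldots,x_n$ given which $A$ has probability at least $1-\varepsilon$. Present these values as non-nulls, and continue with the stream constructed above. The tests at times $n+1,\ldots,t$ form a schedule with averages $\bar y_t$ and $\bar c_t$. By the strong law for bounded martingale differences, the numbers of rejections and of false rejections are $t\bar y_t+o(t)$ and $t\bar c_t+o(t)$. On $A$, \eqref{eq:gap} and $\bar y_t\le1$ then give $\limsup F_t\ge\alpha+p\sigma$.

Stop when $F_t$ first exceeds $\alpha+p\sigma/2$, or at a sufficiently large fixed time. The FDR at this stopping time is at least $(1-2\varepsilon)(\alpha+p\sigma/2)$. For small $\varepsilon$ this exceeds $\alpha$, a contradiction.

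\emph{No rejections.} Suppose that $\bbE e<\infty$, and let $\beta=\min\{1,D/\bbE(e-1)_+\}>0$ and $y_t=\mu(\Gamma_t)$. Draw $(\theta_t,e_t)$ from the normalization of the measure with
\[
\text{null part }\ \mu|_{[0,1]}+\beta\mu|_{\Gamma_t\cap(1,\infty)}\qquad\text{and non-null part }\ \mu|_{(1,\infty)\setminus\Gamma_t}.
\]
The choice of $\beta$ ensures \eqref{eq:e}, and every rejection is false. The conditional probability of no rejection at time $t$ is at most
\[
\frac{1-y_t}{1-(1-\beta)y_t}\le(1-y_t)^\beta,
\]
by Bernoulli's inequality. Given no rejection, $e_t$ has law $\mu(\cdot\mid\Gamma_t^c)$.

Let $\tilde\bbE$ denote expectation when each $e_t$ is drawn from $\mu(\cdot\mid\Gamma_t^c)$, or from an arbitrary law if $y_t=1$. Put $\Pi_N=\prod_{t\le N}(1-y_t)$. FDR control at time $N$ and Jensen's inequality give
\[
1-\alpha\le\tilde\bbE[\Pi_N^\beta]\le(\tilde\bbE\,\Pi_N)^\beta.
\]
For the i.i.d.\ stream, $\bbP(R_N=0)=\tilde\bbE\,\Pi_N$. Letting $N\to\infty$, the probability of never rejecting is at least $(1-\alpha)^{1/\beta}$.
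\end{proof}

\end{document}
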